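# A Short Proof of the Spend Guarantee for Adaptive Display-Ad Bidding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ghosh, Rubinstein, Vassilvitskii and Zinkevich designed bidding agents that buy a prescribed number of impressions at a prescribed average price when the price distribution is unknown. Their main theorem concerns an exchange that shows prices only to winners. It says that the algorithm *Guess-Double-Panic* spends at most $\phi$ times its budget plus $(\epsilon^{1/3}+\epsilon^{2/3})nb$. Here $\phi$ is the growth factor of the bids, $\epsilon$ the estimation error, $n$ the supply and $b$ the largest price. The published proof divides the runs of the algorithm among seven lemmas. We replace this case analysis by two estimates on a single function. The algorithm and hypotheses are unchanged, and the additive term improves to $2\epsilon nb$. We also give short proofs of the accompanying guarantees on supply and on fully observable exchanges, correcting two of the printed statements.

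**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Second-price auctions, censored feedback, doubling, weak duality

## 1. INTRODUCTION

A display advertising campaign asks for a fixed number of impressions in return for a fixed budget. An agent that runs the campaign on an ad exchange must learn the market price while it buys. Ghosh, Rubinstein, Vassilvitskii and Zinkevich [1] gave algorithms for this task, and the purpose of this paper is to simplify their analysis.

In their model there are $n$ second-price auctions. The agent needs $d=fn$ impressions, where $d$ is a positive integer, and has budget $td$. The highest competing bids, which we call *prices*, are i.i.d. with CDF $\mathcal P$. A bid $y$ wins against a price $X$ if $X\le y$, and then pays $X$. As in [1], $\mathcal P$ is continuous and is strictly increasing on its support $[a,b]$, where $0\le a<b<\infty$. We discard the null event that two prices coincide or that a price equals $a$.

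Let $g(y)=\mathbb E[X\mid X\le y]$ and $p^*=g^{-1}(t)$. If $\mathcal P(p^*)\ge f$, an agent that knows $\mathcal P$ meets both targets in expectation by bidding $p^*$ in a suitable fraction of the auctions. For unknown $\mathcal P$, two kinds of feedback are studied in [1]:

- **Fully observable exchange.** Every price is published. The algorithm *Learn-Then-Bid* watches $m$ auctions and then acts on their empirical distribution.
- **Partially observable exchange.** The agent sees only the prices it pays. The algorithm *Guess-Double-Panic* raises its bid by a factor $\phi>1$ every $m$ auctions until it is ready to commit.

Section 2 treats the first setting, which is the easier one. Section 3 treats the second and proves the main theorem, [1, Theorem 14], in the stronger form
$$C\le \phi\,tfn+2\epsilon nb .$$
Here $C$ is the amount spent while learning plus the conditional expectation of the amount spent afterwards.

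Two choices shorten the proof. First, we estimate cost per auction instead of cost per impression won. This avoids dividing by a small winning probability, which is the source of the thresholds and cube roots in [1]. Second, we examine only the last bid of the learning phase. That bid was allowed because the previous bid level looked either *affordable* or *insufficient*. Either reason bounds the cost of finishing the campaign, however the learning phase then ends.

Two accompanying statements of [1] need correction. Theorem 9 there has $n$ for $m$ in its failure probability, and Theorem 13 needs a two-sided error of $\epsilon n$. We prove the corrected versions and show that the printed ones fail. The main theorem needs no correction.

**Related work:** We know of no proof of the main theorem other than the one in [1]. That proof consists of Lemmas 15–21 there, two of which are sketched, and also uses Lemma 7. We keep two of its ideas. Its Lemma 17 returns to the last moment at which the budget test was passed. Its Lemma 18 charges a factor $\phi$ for impressions that the previous bid level could not have supplied.

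Our main tool is the integrated CDF. Its duality with tail averages is standard in risk theory; see Rockafellar and Uryasev [6] and Ogryczak and Ruszczyński [4]. Lemma 12 below is the easy half of that duality. Prashanth and Bhat [5] use the same representation to bound estimation errors. For bidding against a given supply curve, the integrated curve appears in the cost formula of Tillberg, Marbach and Mazumdar [7], and Kinnear, Mazumdar and Marbach [2] use the convexity of the acquisition cost. Our contribution is to apply these tools to the algorithms of [1]. The only result we use without proof is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, which is not needed for the main theorem itself.

## 2. THE FULLY OBSERVABLE CASE

For a CDF $F$ supported in $[a,b]$ and $y\ge0$, put
$$M_F(y)=\mathbb E_F\big[X\,\mathbf 1[X\le y]\big],\qquad H_F(y)=\mathbb E_F\big[(y-X)^+\big],$$
and let $g_F=M_F/F$ wherever $F>0$. Thus $M_F(y)$ is the expected payment of the bid $y$ in one auction, and
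$$H_F(y)=yF(y)-M_F(y)=\int_0^yF(x)\,dx. \tag{1}$$
We drop the subscript when $F=\mathcal P$. The function $M$ is continuous because $\mathcal P$ is.

**Algorithm** *Learn-Then-Bid* [1]

1. Bid $0$ in the first $m$ auctions. Let $F$ be the empirical CDF of their prices, and let $\gamma=d/(n-m)$.
2. Let $P^*=\inf\{x:g_F(x)\ge t\}$ and $Z^*=\inf\{x:F(x)\ge\gamma\}$, where $\inf\emptyset=\infty$.
3. If $P^*\ge Z^*$, set $B=P^*$ and $A=\gamma/F(P^*)$. Otherwise set $B=Z^*$ and $A=1$.
4. In each remaining auction, bid $B$ with probability $A$ and $0$ otherwise.

**DEFINITION 1.** *The problem is **feasible after exploration** if $n>m$, $a<t\le\mathbb E[X]$ and $\mathcal P(p^*)\ge\gamma$.*

Feasibility gives $\gamma\le1$. In the proofs of Theorems 4 and 5 we write $y=\min(B,b)$, since the bids $y$ and $B$ have the same effect. As $y\ge Z^*$, we have $F(y)\ge\gamma$ and $A\le1$.

### 2.1 Estimation Errors

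**DEFINITION 2.** *An empirical CDF $F$ is **$\epsilon$-accurate** if $\sup_x|F(x)-\mathcal P(x)|\le\epsilon$.*

The DKW inequality with Massart's constant [3] states that the empirical CDF of $m$ i.i.d. samples is $\epsilon$-accurate with probability at least $1-2e^{-2m\epsilon^2}$.

**LEMMA 3.** *Let $F$ be $\epsilon$-accurate. For all $y\ge0$ and all real $s$, we have $|H_F(y)-H(y)|\le\epsilon(b-a)$ and*
$$\big|\big(M_F(y)-sF(y)\big)-\big(M(y)-s\mathcal P(y)\big)\big|\le\epsilon\,(b-a+|y-s|).$$

PROOF. The first bound follows from the integral in (1), since $F=\mathcal P$ outside $[a,b]$. For the second, write $M_F(y)-sF(y)=(y-s)F(y)-H_F(y)$, and likewise for $\mathcal P$. □

### 2.2 Impressions Won

**THEOREM 4.** *If the problem is feasible after exploration and $F$ is $\epsilon$-accurate, then $|A\mathcal P(B)-\gamma|\le\epsilon$.*

PROOF. If $P^*\ge Z^*$, the left side equals $A|\mathcal P(y)-F(y)|\le\epsilon$. Otherwise $A=1$ and $F(x)<\gamma\le F(y)$ for all $x<y$. Hence $\mathcal P(x)-\epsilon<\gamma\le\mathcal P(y)+\epsilon$, and we let $x\uparrow y$. □

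### 2.3 Price per Impression

**THEOREM 5.** *If in addition $\epsilon<\gamma$, then $|g(B)-t|\le2\epsilon(b-a)/\gamma$.*

PROOF. By Theorem 4, $\mathcal P(y)>0$, so $g(y)$ is defined.

Suppose $g(y)<t$. Then $y<b$, so $P^*\le y$ and $g_F(y)\ge t$. Lemma 3 with $s=g(y)$ gives
$$\gamma\,(t-g(y))\le M_F(y)-g(y)F(y)\le2\epsilon(b-a).$$

Suppose $g(y)>t$. Then $y>p^*$ and $\mathcal P(y)\ge\gamma$, so $\gamma\,(g(y)-t)\le D$, where $D=M(y)-t\mathcal P(y)$. If $P^*\ge Z^*$, then $M_F(x)-tF(x)\le0$ for all $x<y$. Applying Lemma 3 with $s=t$ and letting $x\uparrow y$ gives $D\le2\epsilon(b-a)$. If $P^*<Z^*$, then Theorem 4 gives $\mathcal P(y)\le\gamma+\epsilon\le\mathcal P(p^*)+\epsilon$. Since $g(p^*)=t$,
$$D=\mathbb E\big[(X-t)\mathbf 1[p^*<X\le y]\big]\le\epsilon(b-a).\qquad\square$$

These two theorems imply [1, Theorems 6, 8 and 9].

**COROLLARY 6.** *Let the problem be feasible after exploration and let $0<\epsilon<\gamma/2$. Whenever $F$ is $\epsilon$-accurate, and hence with probability at least $1-2e^{-2m\epsilon^2}$,*
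$$\gamma-\epsilon\le A\mathcal P(B)\le\frac{\gamma-\epsilon}{\gamma-2\epsilon}\,\gamma,\qquad t-\epsilon^-\le g(B)\le t+\epsilon^+,$$
*where $\epsilon^-=\frac{\epsilon b}{(\gamma-\epsilon)(\gamma-2\epsilon)}+\frac{\epsilon(b-a)}{\gamma-2\epsilon}$ and $\epsilon^+=\frac{\epsilon b}{\gamma(\gamma-\epsilon)}+\frac{\epsilon(b-a)}{\gamma}$.*

PROOF. We have $\gamma+\epsilon\le\gamma(\gamma-\epsilon)/(\gamma-2\epsilon)$. Since $\gamma\le1$, each summand of $\epsilon^-$ and of $\epsilon^+$ is at least $\epsilon(b-a)/\gamma$. □

The exponent $-2n\epsilon^2$ in [1, Theorem 9] is a misprint: the corollary quoted there has $m$. To see that $n$ is impossible, take uniform prices on $[0,1]$, $t=f=1/4$ and $m=1$. With probability $1/4$ we get $B=\infty$ and $g(B)=1/2$, however large $n$ is.

## 3. THE PARTIALLY OBSERVABLE CASE

Divide the auctions into consecutive *blocks* of length $m$. Let $F_i$ be the empirical CDF of all prices in block $i$, seen or unseen. While learning, the algorithm bids $B_i=t\phi^{i-1}$ in block $i$. On completing the block, it knows the fraction won, $P_i=F_i(B_i)$, and the mean price paid, $T_i=g_{F_i}(B_i)$. We set $T_i=0$ if $P_i=0$, and $B_0=P_0=T_0=0$.

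The algorithm keeps three counters, updated after every auction: the impressions still needed, $R$; the budget left, $W$; and the auctions left, $N$. They start at $d$, $td$ and $n$. The pseudocode below is the algorithm of [1], with its Panic subroutine written as a mode.

**Algorithm** *Guess-Double-Panic* [1]

```
 1: start in exploration mode
 2: for i = 1, 2, ... do
 3:    for each auction of block i do
 4:       if exploring and (R-1) T_{i-1} + B_{i-1} > W then switch to panic mode
 5:       if exploring and R = 0 then stop
 6:       if panicking and R < P_{i-1} N then return Exploit(i-1)
 7:       bid B_i
 8:    if B_i ≥ b or (exploring and T_i R ≥ W and P_i N ≥ R) then return Exploit(i)
```

**Subroutine** Exploit($\ell$)

```
 9: if R ≤ 0 or N = 0 then stop
10: B ← B_ℓ;  u ← P_ℓ
11: if P_ℓ N > R and T_ℓ R > W then
12:    let q_1 < q_2 < ... be the prices paid in block ℓ
13:    k_s ← ⌈Rm/N⌉;  k_p ← least k with (q_1 + ... + q_k)/k ≥ W/R
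14:    k ← max(k_s, k_p);  B ← q_k;  u ← k/m
15: A ← R/(uN)
16: while N > 0 and R > 0 do bid B with probability A, and 0 otherwise
```

The test in Line 11 ensures that $q_{k_s}$ and $q_{k_p}$ exist. The *learning phase* consists of the bids of Line 7, in either mode. It contains at least one bid. It occupies at most $r=\lceil\log_\phi(b/t)\rceil+1$ blocks, because $B_r\ge b$.

**DEFINITION 7.** *In this section $\gamma=d/(n-mr)$. The problem is **feasible after exploration** if $n>mr$, $a<t\le\mathbb E[X]$ and $\mathcal P(p^*)\ge\gamma$. The **observations are $\epsilon$-accurate** if $F_1,\dots,F_r$ all are.*

By the DKW inequality and a union bound, the observations are $\epsilon$-accurate with probability at least $1-2re^{-2m\epsilon^2}$. We assume both conditions of Definition 7 for the rest of the section.

From now on, $R$, $W$ and $N$ denote the values of the counters *at the end of the learning phase*, and $S=td-W$ is the amount spent in that phase. Since $N\ge n-mr$, feasibility gives
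$$N\ge N\mathcal P(p^*)\ge d. \tag{2}$$

Suppose $R\ge1$. Then Exploit($\ell$) is called with $P_\ell N\ge R$. This is either tested before the call, or follows from (2) because $B_\ell\ge b$ and $P_\ell=1$. Also $k_s/m\ge R/N$. So in both branches of Line 11,
$$u=F_\ell(B),\qquad NAu=R,\qquad 0<A\le1. \tag{3}$$

If $R\le0$, the required impressions have already been won. Otherwise we have the following guarantee.

**THEOREM 8.** *If $R\ge1$, the algorithm wins at most $d$ impressions, and*
$$d-\epsilon n\le(d-R)+NA\,\mathcal P(B)\le d+\epsilon n .$$

PROOF. Line 16 enforces the first claim. By (3), the middle expression equals $d+NA\big(\mathcal P(B)-F_\ell(B)\big)$. □

In [1, Theorem 13] the middle expression is said to lie in $[d-\epsilon,d]$. This is false. Take uniform prices on $[0,1]$, $t=f=1/4$, $\phi=4$ and $\epsilon=1/8$, so that $r=2$. Fix two $\epsilon$-accurate blocks of irrational prices, and let $n\to\infty$. Then $W/R\to1/4$, while $T_1<1/4$ and $T_2\ge3/8$. For large $n$ the algorithm therefore reaches Line 14 with $\ell=2$. The middle expression differs from $d$ by $R(mq_k/k-1)$, whose absolute value tends to infinity.

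### 3.1 Bounding the Total Spend

**DEFINITION 9.** *The **spend** $C$ is $S$ plus the expected amount paid in Line 16, conditional on the prices of the learning phase.*

This is the quantity bounded in [1].

**THEOREM 10.** *If the problem is feasible after exploration and the observations are $\epsilon$-accurate, then*
$$C\le\phi\,tfn+2\epsilon nb .$$
*In particular, $C\le\phi\,tfn+(\epsilon^{1/3}+\epsilon^{2/3})nb$.*

PROOF. Let the last bid of the learning phase fall in block $i$.

If $i=1$, every bid of the run is at most $t$. Hence $W\ge tR\ge0$ throughout block 1, and no bid is made in panic mode. Lines 5 and 16 then limit the number of wins to $d$, so $C\le td$.

If $i\ge2$, put
$$c=\min(B_i,b),\qquad \Phi(y)=S+Ry-NH(y).$$
Lemma 11 below bounds $C$ in terms of $\Phi$, and Lemma 13 bounds $\Phi$ on $[0,c]$. Together they give
$$C\le\phi\,td+2\epsilon bN+b .$$
The function $F_1$ has a jump of size $1/m$ and $\mathcal P$ is continuous, so $1\le2\epsilon m$. As $N\le n-m$, it follows that $2\epsilon bN+b\le2\epsilon bn$.

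For the last claim, apply the first with $\min(\epsilon,1)$ in place of $\epsilon$, and use $2\min(\epsilon,1)\le\epsilon^{1/3}+\epsilon^{2/3}$. □

We keep $i\ge2$, $c$ and $\Phi$ as in this proof. The first lemma says that the final bid is limited either by the budget or by the number of impressions needed.

**LEMMA 11.** *Either $C\le td+2\epsilon bN$, or $C\le\Phi(y)+\epsilon bN$ for some $y\in[0,c]$.*

PROOF. If $R\le0$, then $C=S=\Phi(0)$. Otherwise let $F=F_\ell$ and $y=\min(B,b)$. Since $\ell\le i$, we have $0<y\le c$. Learning ends at a stopping time, so the later prices are conditionally i.i.d. with law $\mathcal P$. Ignoring the test $R>0$ in Line 16 can only add payments. Therefore
$$C\le S+NA\,M(y). \tag{4}$$

*Limited by budget.* Suppose that $T_\ell R\le W$, or that Line 14 is reached with $k_p>k_s$. We claim that $M_F(x)\le uW/R$ for all $x<y$. In the first situation, $M_F(x)\le M_F(y)=uT_\ell$. In the second, $k=k_p\ge2$, and the minimality of $k_p$ gives
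$$M_F(x)\le\frac{q_1+\dots+q_{k-1}}{m}\le u\,\frac{q_1+\dots+q_{k-1}}{k-1}<\frac{uW}{R}.$$
Apply Lemma 3 with $s=0$ and let $x\uparrow y$ to get $M(y)\le uW/R+2\epsilon b$. By (3) and (4),
$$C\le S+W+2\epsilon bN=td+2\epsilon bN .$$

*Limited by impressions.* Otherwise, either $P_\ell N\le R$, or Line 14 is reached with $k=k_s$. In both situations $F(x)\le R/N$ for all $x<y$. Letting $x\uparrow y$ gives $N\mathcal P(y)\le R+\epsilon N$. By (4), $A\le1$ and (1),
$$C\le S+Ny\mathcal P(y)-NH(y)\le\Phi(y)+\epsilon bN.\qquad\square$$

To bound $\Phi$, we use the fact that $Ky-NH(y)$ is at most the cost of $K$ impressions bought with any bid that wins often enough.

**LEMMA 12.** *For every CDF $F$ supported in $[a,b]$ and all $x,y\ge0$,*
$$H_F(y)\ge yF(x)-M_F(x). \tag{5}$$
*If moreover $F(x)>0$ and $0\le K\le NF(x)$, then*
$$Ky-NH_F(y)\le K\,g_F(x). \tag{6}$$

PROOF. For (5), take expectations in $(y-X)^+\ge(y-X)\mathbf 1[X\le x]$. Since also $H_F\ge0$,
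$$NH_F(y)\ge NF(x)\,(y-g_F(x))^+\ge K\,(y-g_F(x)).\qquad\square$$

**LEMMA 13.** *For all $y\in[0,c]$, we have $\Phi(y)\le\phi\,td+\epsilon bN+b$.*

PROOF. Let $\beta=B_{i-1}$. Block $i$ was started, so $\beta<b$, and hence $1\le c/\beta\le\phi$.

*The bid $\beta$ looks affordable.* Suppose $R+1<P_{i-1}N$. Let $R'\in\{R,R+1\}$ and $W'\le W+b$ be the counters just before the last learning bid. In panic mode, Line 6 would have prevented that bid, because $R'<P_{i-1}(N+1)$. So the algorithm was still exploring after Lines 4 and 5. Line 5 gives $R'\ge1$, so $R\ge0$. Line 4 and $T_{i-1}\le\beta$ give
$$RT_{i-1}\le(R'-1)T_{i-1}+\beta\le W'\le W+b .$$
Now apply Lemma 3, followed by (6) with $F=F_{i-1}$, $x=\beta$ and $K=R$:
$$\Phi(y)\le S+Ry-NH_{F_{i-1}}(y)+\epsilon bN\le S+RT_{i-1}+\epsilon bN\le td+b+\epsilon bN .$$

*The bid $\beta$ looks insufficient.* Suppose $R+1\ge P_{i-1}N$, so that $N\mathcal P(\beta)-R\le\epsilon N+1$. Each of the $d-R$ impressions won so far cost at most $c$. Using this and (5) with $F=\mathcal P$ and $x=\beta$,
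$$
\begin{aligned}
\Phi(y)&\le(d-R)c+Ry-Ny\mathcal P(\beta)+NM(\beta)\\
&=c\big(d-N\mathcal P(\beta)\big)+NM(\beta)+(c-y)\big(N\mathcal P(\beta)-R\big)\\
&\le\frac c\beta\big(d\beta-NH(\beta)\big)+b(\epsilon N+1).
\end{aligned}
$$
The last step uses $M(\beta)\le(c/\beta)M(\beta)$, identity (1), and $0\le c-y\le b$. By (2), we may apply (6) at the point $\beta$ with $F=\mathcal P$, $x=p^*$ and $K=d$. This gives $d\beta-NH(\beta)\le td$, and the claim follows from $c/\beta\le\phi$. □

## 4. CONCLUSIONS

The spend guarantee for *Guess-Double-Panic* follows from two estimates on $\Phi(y)=S+Ry-NH(y)$. Up to estimation error, the total spend is bounded either by the budget or by a value of $\Phi$. The test passed by the last learning bid bounds every relevant value of $\Phi$ by $\phi$ times the budget, again up to estimation error. Only two blocks of observations enter the argument, and the resulting error is linear in $\epsilon$. Like the theorem of [1], the bound is one-sided: an example in that paper shows that the algorithm can underspend.
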